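# Limits on Accelerating the Least Mean Square Algorithm by a Fixed Zero Attractor at High SNR

Claude

*Autonomous unpublished manuscript*

## Abstract

The $l_0$-LMS algorithm adds a fixed nonlinear function of each tap-weight, called a zero attractor, to the LMS update. Su, Jin, Gu and Wang gave conditions under which it eventually converges faster than LMS. This paper determines how much time any fixed attractor can save, for long filters with independent white Gaussian regressors and a small target mean square deviation (MSD) $\varepsilon$. To leading order, $l_0$-LMS saves nothing for any choice of parameters, and neither does any attractor that is accurate on all sparse systems. When the non-zero coefficients are Gaussian and the MSD is averaged over them, the best learning curve has the slope of LMS down to $\varepsilon^{2/3}$, and below that the slope of an LMS filter that knows the support. A hard threshold attains this curve. With optimized step sizes, the largest speed-up over LMS is $12(5-2\sqrt6)\approx1.212$. For attractors with a bounded number of humps, these conclusions need $\ln(1/\varepsilon)\gg\ln L$, where $L$ is the filter length. They extend to all Borel attractors when $\varepsilon\to0$ before $L\to\infty$.

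## 1 Introduction

The Least Mean Square (LMS) algorithm treats all coefficients of an unknown impulse response alike, so it converges no faster when most of them vanish. A popular remedy is to pull small tap-weights toward zero. ZA-LMS and RZA-LMS [3], $l_0$-LMS [2] and later designs such as [4] differ in the shape of this pull. Faster convergence is one of the main reasons for proposing a new shape.

Su, Jin, Gu and Wang [1] derived an approximate learning curve for $l_0$-LMS. They deduced that its transient eventually decays faster than that of LMS in two cases: the step size exceeds half of its stability limit, or no non-zero coefficient lies in the attraction range. These results leave open how many iterations are saved over the whole run, and how many more a better attractor could save. This paper answers both questions to leading order at high signal-to-noise ratio (SNR).

### 1.1 Main contribution

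The first contribution is a lower bound on convergence time that covers every fixed entrywise attractor. The attractor need not be continuous or odd, and it may be tuned to the sparsity, the noise power and the target MSD. We show that a small steady-state MSD forces the attractor to be nearly zero at most values a coefficient can take. During convergence, gradient noise prevents the tap-weights from finding the remaining values. The proof takes the regressors to be independent and Gaussian, and assumes nothing about the distribution of the tap-weights.

The second contribution is a matching construction. Let the $Q\ge3$ non-zero coefficients have a density of order $|t|^{\gamma-1}$ near zero, with Gaussian-type tails. For unit input power and step size $\mu=\eta/L$ with $0<\eta<2$, the least number of iterations needed to settle below an average MSD $\varepsilon$ is asymptotically

$$
\left(\frac{2}{2+\gamma}\cdot\frac1{\mu\Delta_L}+\frac{\gamma}{2+\gamma}\cdot\frac1{\mu\Delta_Q}\right)\ln\frac1\varepsilon,
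\qquad \Delta_d=2-(d+2)\mu .
$$

Here $L\to\infty$, the noise power is small compared with $\varepsilon$, and $\varepsilon$ is as small as Corollary 1 requires. The value $\gamma=1$ covers the Gaussian systems simulated in [1].

### 1.2 Relation to other works

The learning curve of LMS with independent Gaussian regressors is classical [5]. The analyses in [1], [6] and [7] each treat one attractor and model the tap-weights as Gaussian. Chen, Gu and Hero [8] prove that a convex penalty with a suitable time-varying weight is never worse than LMS. None of these works bounds the convergence time over all attractors, and I know of no earlier bound of that kind.

In batch optimization, Liu and Barber [11] find the best among all operators that enforce a given sparsity. Their criterion is the objective value reached. Oymak, Recht and Soltanolkotabi [12] give lower bounds on the rate of projected gradient descent. It is also well known that batch thresholding benefits from a decreasing threshold [13]. The present results quantify the cost of keeping the nonlinearity fixed in an adaptive filter.

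Hard thresholding, and the estimate of what it loses on small coefficients, are standard [14], [15]. The new point about it is its optimality among all attractors. Rules that compare different taps [9], keep extra memory [10] or vary with time [8] lie outside the class studied here.

Section 2 reviews the algorithms and Section 3 states the assumptions. Section 4 presents the results, Section 5 evaluates them, and Section 6 concludes. The proofs are in the appendices.

## 2 Background

### 2.1 Zero-attracting LMS algorithms

Let $\mathbf s\in\mathbb R^L$ be the unknown system, $\mathbf x_n$ the regressor and $v_n$ the noise. We study

$$
\mathbf w_{n+1}=\mathbf w_n+\mu e_n\mathbf x_n+g(\mathbf w_n),\qquad
e_n=\mathbf x_n^{\rm T}(\mathbf s-\mathbf w_n)+v_n,\qquad \mathbf w_0=\mathbf 0. \tag{1}
$$

The *attractor* $g:\mathbb R\to\mathbb R$ is a Borel function applied to each entry, with its strength absorbed into it. LMS is the case $g=0$. The attractors of $l_0$-LMS, ZA-LMS and RZA-LMS are, respectively,

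$$
-2\alpha\kappa(1-\alpha|t|)_+\operatorname{sgn}t,\qquad
-\rho\operatorname{sgn}t,\qquad
-\frac{\rho\operatorname{sgn}t}{1+\alpha|t|}. \tag{2}
$$

We also use the hard threshold

$$
g_\ell(t)=-t\,\mathbf 1\{|t|\le\ell\}. \tag{3}
$$

### 2.2 Previous results on LMS and $l_0$-LMS

Write $\mathbf h_n=\mathbf w_n-\mathbf s$ and $D_n(\mathbf s)=\mathbb E\|\mathbf h_n\|^2$. For unit input power and noise power $P_v$, LMS satisfies [5]

$$
D_n^{\rm LMS}=\frac{\mu LP_v}{\Delta_L}+\left(\|\mathbf s\|^2-\frac{\mu LP_v}{\Delta_L}\right)(1-\mu\Delta_L)^n . \tag{4}
$$

It is stable for $\mu<\mu_{\max}=2/(L+2)$. An LMS filter restricted to the true support has $\Delta_Q$ in place of $\Delta_L$.

Corollaries 4 and 5 of [1] compare the final decay of $D_n-D_\infty$ for $l_0$-LMS with (4). Their sufficient conditions for acceleration are $\mu_{\max}/2<\mu<\mu_{\max}$ and $\min_{s_k\ne0}|s_k|\ge1/\alpha$, respectively.

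## 3 Preliminaries

### 3.1 Classification of attractors

Three nested classes are considered.

- *Peaked attractors:* $|g(t)|$ is a non-increasing function of $|t|$ for $t\neq0$. This includes (2) for all parameters.
- *$J$-regular attractors*, $J\ge2$: every set $\{t:|g(t)|>\tau\}$ with $\tau>0$ is a union of at most $J$ intervals. Peaked attractors and (3) are 2-regular.
- *Borel attractors:* no restriction is imposed.

The class enters the bounds through one number $K$. For $J$-regular attractors, $K=4J$. For Borel attractors, $K$ is a very large number that depends only on $\mu$ and is defined in Appendix B.

### 3.2 Basic assumptions

**(i)** The vectors $\mathbf x_n\sim N(\mathbf 0,\mathbf I)$, the noise samples $v_n\sim N(0,P_v)$ with $P_v\ge0$, and the system are all independent.

**(ii)** The step size is $\mu=\eta/L$ with a fixed $\eta\in(0,2)$. The support $S$ of the system has size $3\le Q<L$. By symmetry we take $S=\{1,\dots,Q\}$.

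Assumption (i) is the model in which the independence assumption of [1] holds exactly. It excludes the tapped delay line. Other input powers reduce to it by rescaling.

For random systems one more assumption is used.

**(iii)** The non-zero coefficients are independent with a common density $f$. For some $\gamma,c_0,C_0>0$,

$$
c_0|t|^{\gamma-1}e^{-C_0t^2}\le f(t)\le C_0|t|^{\gamma-1}e^{-c_0t^2}.
$$

Throughout, $c$ and $C$ denote positive constants that depend only on $\eta,\gamma,c_0,C_0$. The length $L$ is assumed to exceed such a constant, so that in particular $(2-\eta)/2\le\Delta_L\le\Delta_Q\le2$. The Lebesgue measure of a set $B\subset\mathbb R$ is $|B|$.

### 3.3 Performance measures

Let $\bar D_n$ be the average of $D_n(\mathbf s)$ under (iii). The symbols $D_\infty(\mathbf s)$ and $\bar D_\infty$ denote upper limits as $n\to\infty$. For a target $0<\varepsilon\le1/e$, put

$$
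\Lambda=\ln\frac1\varepsilon,\qquad \Xi=L\ln(KL)+\Lambda .
$$

Convergence times will be of order $L\Lambda$, and all remainders will be of order $\Xi$. For a level $\delta\in[\varepsilon,1]$, define

$$
n_\delta=\inf\{n:\|\mathbf h_n\|^2\le2\delta\},\qquad
T^{\rm LMS}(\delta)=\frac{\ln(1/\delta)}{\mu\Delta_L}.
$$

If $n_\delta>n$ with probability at least $3/4$, the MSD at time $n$ exceeds $\delta$. Lower bounds on $n_\delta$ therefore constrain both typical runs and the learning curve.

## 4 Performance analysis

Assumptions (i) and (ii) hold throughout this section, except in Remark 5.

### 4.1 Steady-state constraint on the attractor

Call $t\in\mathbb R$ *$\tau$-resolved* if there are an index $n_0$ and a system with $s_1=t$, $s_2\neq0$ such that

$$
\liminf_{n\to\infty}\frac1n\sum_{j=n_0}^{n_0+n-1}D_j(\mathbf s)<\tau^2 .
$$

An attractor must be small at most of the values that it resolves.

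**Lemma 1.** *Let $G$ be a Borel set of $\tau$-resolved points, let $R\ge3$, and let $I$ be a bounded interval with $|I|\ge R\tau$. Then*

$$
\big|\{t\in G\cap I:|g(t)|>R\tau\}\big|\le K|I|/R .
$$

The proof is in Appendix B.

### 4.2 Convergence behavior for a fixed system

The next lemma shows that a block of taps cannot converge faster than LMS while its error is above the scale at which the attractor acts. Put $r_d=\mu\max\{\Delta_d,0\}+C\mu^2$, with $C$ as in Lemma 4 of Appendix A. Write $\mathbf h_{A,n}$ for the restriction of $\mathbf h_n$ to a set $A$ of taps.

**Lemma 2.** *Fix a system, a horizon $N\ge1$ and a number $W\ge\max\{100LN,1/\mu\}$. Suppose that for each $k$ there is a level $\tau_k\in(0,1]$ such that $B_k=\{y\in[-1,1]:|g(s_k+y)|>\tau_k\}$ satisfies*

$$
|B_k\cap[-r,r]|\le W^{-4}r\qquad(\tau_k\le r\le1). \tag{5}
$$

*Then, with probability at least $0.9$, both of the following hold.*

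*(a) For all $k$ and all $n<N$, $|h_{k,n+1}|\ge W^{-3}\|\mathbf h_n\|$.*

*(b) Let $A$ be $S$ or $\{1,\dots,L\}$, and let $d$ be its size. Whenever $m\le n\le N$, $0<a\le1$, $b\ge W^2\max_{k\in A}\tau_k$, $\|\mathbf h_{A,m}\|\ge a$ and $\|\mathbf h_{A,n}\|\le b$, one has*

$$
(n-m)\,r_d\ge2\ln(a/b)-11\ln W. \tag{6}
$$

The proof is in Appendix C. The two lemmas give the first main result.

**Theorem 1.** *Let $\|\mathbf s\|\ge1$, and suppose that one of the following holds.*

*(a) The attractor is peaked and $D_\infty(\mathbf s)\le\varepsilon$.*

*(b) The entries of $\mathbf s$ lie in $[-1,1]$, and $D_\infty(\mathbf s')\le\varepsilon$ for every $Q$-sparse $\mathbf s'$ with entries in $[-2,2]$.*

*Then, with probability at least $3/4$,*

$$
n_\delta\ge T^{\rm LMS}(\delta)-C\,\Xi\qquad\text{for all }\delta\in[\varepsilon,1].
$$

The proof is in Appendix D.

*Remark 1:* Case (a) covers $l_0$-LMS for all $\alpha$ and $\kappa$, including both situations singled out in [1]. It does not contradict a faster final decay of $D_n-D_\infty$. It shows that this decay saves a vanishing fraction of the run when $L\to\infty$ and $\Lambda/\ln L\to\infty$. By case (b), no other shape does better if it must be accurate on every sparse system.

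### 4.3 Convergence behavior for random systems

When only the average MSD matters, an attractor can give up on the rare coefficients that are very small. Define the *knee* $\delta_*=\varepsilon^{2/(2+\gamma)}$ and

$$
T(\delta)=\frac{\ln\big(1/\max\{\delta,\delta_*\}\big)}{\mu\Delta_L}+\frac{\ln\max\{1,\delta_*/\delta\}}{\mu\Delta_Q}. \tag{7}
$$

**Theorem 2.** *Assume (iii), and let $g$ be any attractor with $\bar D_\infty\le\varepsilon$. With probability at least $3/4$ over the system and the data,*

$$
n_\delta\ge T(\delta)-C\,\Xi\qquad\text{for all }\delta\in[\varepsilon,1].
$$

*If $g$ is peaked, $T$ may be replaced by $T^{\rm LMS}$.*

**Theorem 3.** *Assume (iii). There is a constant $C$ such that, if $C\mu QP_v\le\varepsilon\le L^{-C}$, the hard threshold (3) with $\ell^{2+\gamma}=\varepsilon L^{-6-2\gamma}$ satisfies*

$$
\bar D_n\le\delta\qquad\text{for all }\delta\in[\varepsilon,1]\text{ and all }n\ge T(\delta)+C(L\ln L+\Lambda).
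$$

The proofs are in Appendices E and F.

*Remark 2:* On a decibel scale, (7) describes two straight segments, and one attractor is optimal along both. A dead zone of width $\ell$ swallows a fraction of order $\ell^\gamma$ of the non-zero coefficients, at a cost of order $\ell^2$ each. Up to powers of $L$, its width is therefore limited by $\ell^{2+\gamma}\le\varepsilon$. It begins to help only when the MSD has fallen to $\ell^2$, which explains the position of the knee.

*Remark 3:* Let the *settling time* be the least $N$ such that $\bar D_n\le\varepsilon$ for all $n\ge N$. Let $N^*$ be its minimum over the $J$-regular attractors, or over all Borel attractors, with $K$ chosen accordingly. Let $N^{\rm LMS}$ be the settling time of LMS.

**Corollary 1.** *Assume (iii). Let $L\to\infty$, $Q/L\to q$, $P_v/\varepsilon\to0$ and $\Lambda/\ln(KL)\to\infty$. With $\theta=2/(2+\gamma)$,*

$$
\frac{N^*}{L\Lambda}\to\frac{\theta}{\eta(2-\eta)}+\frac{1-\theta}{\eta(2-q\eta)},
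\qquad
\frac{N^{\rm LMS}}{L\Lambda}\to\frac1{\eta(2-\eta)}. \tag{8}
$$

*Remark 4:* A fair comparison lets each filter use its own best step size.

**Corollary 2.** *Minimize each limit in (8) over $\eta\in(0,2)$. The ratio of the second minimum to the first is at most*

$$
\frac4{(1+\sqrt\theta)^2}. \tag{9}
$$

*Equality holds for $q=0$, where the optimal attractor uses $\eta=2/(1+\sqrt\theta)$.*

Both corollaries are proved in Appendix G. This optimal step size lies inside the interval $(\mu_{\max}/2,\mu_{\max})$ identified in [1].

*Remark 5:* Larger steps do not help. Appendix G shows that $N^*/(L\Lambda)\to\infty$ in the regime of Corollary 1 for every fixed $\eta\ge2$.

## 5 Numerical values

Table 1 evaluates (7) and (9) for $q=0$. Its entries are limits given by the formulas, and no simulation is involved.

**Table 1.** The optimal filter for very sparse systems.

| $\gamma$ | Knee $\delta_*$ | Best $\mu/\mu_{\max}$ | Speed-up over the best LMS |
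|---|---|---|---|
| $1/2$ | $\varepsilon^{4/5}$ | 0.528 | 1.115 |
| $1$ (Gaussian) | $\varepsilon^{2/3}$ | 0.551 | 1.212 |
| $2$ | $\varepsilon^{1/2}$ | 0.586 | 1.373 |
| $4$ | $\varepsilon^{1/3}$ | 0.634 | 1.608 |

The speed-up tends to $1$ as $\gamma\to0$ and to $4$ as $\gamma\to\infty$. The experiments of [1] use $L=1000$ and an SNR of at most 40 dB. There $\Lambda$ and $\ln L$ are comparable, so the remainder is not negligible and the table does not bound the gains observed.

## 6 Conclusion

For long filters with independent white Gaussian regressors, the acceleration available from a fixed zero attractor has been determined to leading order at high SNR. The $l_0$-LMS attractor gives none, and neither does any attractor that is accurate on all sparse systems. For random systems the gain is limited by how often small non-zero coefficients occur, and a hard threshold attains the limit. With Gaussian coefficients the speed-up is at most about 21 percent, however sparse the system is. Tapped-delay-line input and the exact term of order $L\ln L$ remain open.

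## Appendix A: One-step estimates

Let $\mathcal F_n$ be generated by the system and the data before time $n$. Put

$$
\sigma_n^2=\|\mathbf h_n\|^2+P_v,\qquad m_{k,n}=(1-\mu)h_{k,n}+g(w_{k,n}).
$$

Given $\mathcal F_n$, the pair $(e_n,x_{k,n})$ is centered Gaussian, with variances $\sigma_n^2$ and $1$ and covariance $-h_{k,n}$. Hence $h_{k,n+1}$ has conditional mean $m_{k,n}$, and

$$
\mathbb E[h_{k,n+1}^2\mid\mathcal F_n]=m_{k,n}^2+\mu^2(\sigma_n^2+h_{k,n}^2). \tag{10}
$$

Also $\mathbb E[|e_nx_{k,n}|\mid\mathcal F_n]\le\sigma_n$.

**Lemma 3.** *If $\sigma_n>0$, then every Borel set $B$ satisfies*

$$
\mathbb P(h_{k,n+1}\in B\mid\mathcal F_n)\le2\sqrt{|B|/(\mu\sigma_n)}.
$$

*Proof.* The variable $e_nx_{k,n}/\sigma_n$ is a product of two standard normal variables with some correlation $\varrho$. It has the law of $\frac{1+\varrho}2Z_1^2-\frac{1-\varrho}2Z_2^2$, where $Z_1,Z_2$ are independent standard normal variables.

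One of the two coefficients has modulus at least $1/2$. Condition on the other variable. The event then becomes $Z^2\in B'$ with $|B'|\le2|B|/(\mu\sigma_n)$. The density of $Z^2$ at $y$ is at most $(2\pi y)^{-1/2}$, so the probability is at most $\sqrt{2|B'|/\pi}$. ∎

In particular, $h_{k,n}\ne0$ almost surely for all $k$ and all $n\ge1$.

**Lemma 4.** *Let $A$ be a set of $d\ge3$ taps with $\mathbf h_{A,n}\neq\mathbf 0$, and put*

$$
\Gamma_{A,n}=\frac{\|\mathbf h_{A,n}\|}{\|\mathbf h_{A,n}+\mu e_n\mathbf x_{A,n}\|}.
$$

*Then $\mathbb E[\Gamma_{A,n}\mid\mathcal F_n]\le e^{r_d/2}$ for a suitable constant in the definition of $r_d$.*

*Proof.* By scaling, assume that $\mathbf h_{A,n}=\mathbf u$ is a unit vector. Then $e_n=\nu-\mathbf x_{A,n}^{\rm T}\mathbf u$, where $\nu\sim N(0,\omega^2)$ is independent of $\mathbf x_{A,n}$. Put $\zeta=e_n/\sqrt{1+\omega^2}$. Gaussian regression gives

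$$
\sqrt{1+\omega^2}\,\mathbf x_{A,n}=-\zeta\mathbf u+\mathbf z,
$$

where $\mathbf z$ is independent of $\zeta$ and has covariance $(\mathbf I-\mathbf u\mathbf u^{\rm T})+\omega^2\mathbf I$. Thus $\mathbf u+\mu e_n\mathbf x_{A,n}$ has the law of

$$
(1-\mu\zeta^2)\mathbf u+\mu\zeta\mathbf y+\mu\zeta\omega\mathbf y',
$$

with $\zeta$, $\mathbf y\sim N(\mathbf 0,\mathbf I-\mathbf u\mathbf u^{\rm T})$ and $\mathbf y'\sim N(\mathbf 0,\mathbf I)$ independent.

Given $\zeta$ and $\mathbf y$, the last term is spherically symmetric. The function $1/\|\cdot\|$ is superharmonic on $\mathbb R^d$ for $d\ge3$, so deleting that term can only increase the expected reciprocal norm. It remains to bound $\mathbb E[1/b]$, where $b^2=(1-\mu\zeta^2)^2+\mu^2\zeta^2\|\mathbf y\|^2$.

Put $X=1-b^2$. Then $\mathbb EX=\mu\Delta_d$, and $\mathbb EX^6\le C\mu^6$ because $\mu d\le\eta$. Moreover,

$$
\frac1b-1-\frac X2=\frac{(1-b)^2(2+b)}{2b}\le\frac{X^2}b .
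$$

If $\mu\zeta^2\le1/2$, then $b\ge1/2$. The complementary event has probability at most $2\mu$, and on it $b\ge\sqrt{\mu/2}\,\|\mathbf y\|$. Since $\mathbf y$ has at least two degrees of freedom, $\mathbb Eb^{-3/2}\le C$. Hölder's inequality now gives $\mathbb E[1/b]\le1+\mu\Delta_d/2+C\mu^2$. ∎

## Appendix B: Proof of Lemma 1

**Regular attractors.** Let $t$ be $\tau$-resolved, and take the system in the definition. Some $j$ satisfies $D_j+D_{j+1}\le3\tau^2$. By (10), $\mathbb E[h_{1,j}^2+m_{1,j}^2]\le3\tau^2$. Hence some value $y$ of $w_{1,j}$ satisfies

$$
|y-t|<2\tau,\qquad |g(y)|<3\tau. \tag{11}
$$

The set $I\cap\{|g|>R\tau\}$ is a union of at most $J$ intervals. By (11), a resolved point in one of them lies within $2\tau$ of an endpoint. The measure in question is therefore at most $4J\tau\le4J|I|/R$.

**Borel attractors.** We show that $g$ is small in mean square on some interval centered at each resolved point $t$. Fix $t$ and its system. Put

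$$
a_{k,n}=h_{k,n}+g(w_{k,n}),\qquad \omega_n^2=\sigma_n^2-h_{1,n}^2,
$$

so that $h_{k,n+1}=a_{k,n}+\mu e_nx_{k,n}$.

*Step 1: a logarithmic estimate.* For $u>0$,

$$
p:=\mathbb P\big(|h_{k,n+1}|\le u\max\{|a_{k,n}|,\mu\sigma_n\}\mid\mathcal F_n\big)\le(16u)^{1/3}.
$$

To see this, assume $u<1/16$ and put $z=|a_{k,n}|/(\mu\sigma_n)$. If $z\le1$, Lemma 3 gives $p\le\sqrt{8u}$, which suffices. If $z>1$, Lemma 3 gives $p^2\le8uz$ and Markov's inequality gives $p\le2/z$. Multiplying these proves the claim.

Integration of this tail bound yields

$$
\mathbb E\left[\ln^+\frac{\max\{|a_{k,n}|,\mu\sigma_n\}}{|h_{k,n+1}|}\,\middle|\,\mathcal F_n\right]\le6. \tag{12}
$$

*Step 2: selection of a state.* We have $\sigma_n\ge\omega_n\ge|h_{2,n}|$ and $\omega_0>0$. By (12) and induction, the negative part of $\ln\omega_n$ is integrable. Its positive part is integrable for $n\ge n_0$, because $D_n<\infty$ there.

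Define

$$
U_j=\ln\frac{\max\{|a_{1,j}|,\sigma_j\}}{\omega_j}\ge0,\qquad
H_j=\mathbb E\big[\|\mathbf h_{j+1}\|^2+\|\mathbf h_{j+2}\|^2\mid\mathcal F_j\big].
$$

Apply (12) to tap 2 at time $j+1$ and to tap 1 at time $j$, using $\sigma_{j+1}\ge|h_{1,j+1}|$. With $\beta=12+2\ln(1/\mu)$, this gives

$$
\mathbb EU_j\le\beta+\mathbb E\ln\omega_{j+2}-\mathbb E\ln\omega_j\qquad(j\ge n_0).
$$

There are arbitrarily large $n$ with $\sum_{j=n_0}^{n_0+n-1}D_j<n\tau^2$. For such $n$, average over $n_0\le j\le n_0+n-3$. The logarithms telescope, and by Jensen's inequality the two final terms sum to at most $\ln(P_v+n\tau^2)$. For large $n$, the averages of $\mathbb EU_j$ and $\mathbb EH_j$ are thus at most $\beta+1$ and $3\tau^2$.

By Markov's inequality, there are a time $j$ and a value of $\mathbf h_j$ with

$$
U_j\le3(\beta+1),\qquad H_j\le9\tau^2 .
$$

*Step 3: a local bound.* Condition on this state and write $\omega=\omega_j>0$. By (10),

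$$
\omega\le3\tau/\mu,\qquad \mathbb E\,g(w_{1,j+1})^2\le2H_j\le18\tau^2 .
$$

Given also $x_{1,j}=x\in[1,2]$, the variable $h_{1,j+1}$ is Gaussian with standard deviation $\mu\omega x$. Its mean $a_{1,j}-\mu h_{1,j}x^2$ has modulus at most $5e^{3(\beta+1)}\omega$. The law of $h_{1,j+1}$ therefore dominates $c_\mu/\omega$ times Lebesgue measure on $[-\omega,\omega]$, where $c_\mu>0$ depends only on $\mu$. Hence

$$
\int_{t-\omega}^{t+\omega}g^2\le18\tau^2\omega/c_\mu. \tag{13}
$$

*Step 4: covering.* Let $F$ be a compact subset of $\{t\in G\cap I:|g(t)|>R\tau\}$. Cover it by finitely many of the open intervals in (13), and pass to a minimal subcover. In a minimal cover by intervals, no point is covered more than twice.

All these intervals lie in one interval of length $|I|+6\tau/\mu\le3|I|/\mu$, so their radii sum to at most $3|I|/\mu$. Summing (13) gives

$$
R^2\tau^2|F|\le54\tau^2|I|/(\mu c_\mu).
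$$

Inner regularity of Lebesgue measure proves the lemma with $K=54/(\mu c_\mu)$. ∎

## Appendix C: Proof of Lemma 2

Since $B_k\subset[-1,1]$, condition (5) also holds for $r>1$. For each $k$ and each $n<N$, consider three events.

1. $|\mu e_nx_{k,n}|\le W\sigma_n$.
2. $|h_{k,n+1}|\ge W^{-3}\sigma_n$.
3. If $\sigma_n\ge\tau_k$, then $h_{k,n+1}\notin B_k\cap[-3W\sigma_n,3W\sigma_n]$.

By Markov's inequality, Lemma 3, (5) and $1/\mu\le W$, they fail with probabilities at most $1/W$, $3/W$ and $4/W$.

For both blocks $A$ and all $0\le m<n\le N$, consider also

$$
\prod_{j=m}^{n-1}\Gamma_{A,j}\le W^2e^{r_d(n-m)/2}. \tag{14}
$$

By Lemma 4, each such event fails with probability at most $W^{-2}$. The total failure probability is at most $8LN/W+2N^2/W^2<0.1$. Assume that none of the events fails. Part (a) follows from event 2.

For part (b) we may assume $b<a$. Put $\rho_j=\|\mathbf h_{A,j}\|$. Shortening the time interval if necessary, assume that $b<\rho_j<a$ for $m<j<n$. We claim that

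$$
|g(w_{k,j})|\le\tau_k\qquad(k\in A,\ m<j<n).
$$

For $j=m+1$, we have $|h_{k,j}|<a\le\sigma_{j-1}$. For later $j$, the induction hypothesis and event 1 give

$$
|h_{k,j}|\le\sigma_{j-1}+\tau_k+W\sigma_{j-1}\le3W\sigma_{j-1}.
$$

In both cases $\sigma_{j-1}>b\ge\tau_k$, so event 3 gives $h_{k,j}\notin B_k$. Since $|h_{k,j}|\le1$, the claim follows.

At these times the attractor moves the block by at most $\sqrt L\max_{k\in A}\tau_k\le b/W$. Hence

$$
\rho_j\le(1+1/W)\,\Gamma_{A,j}\max\{\rho_{j+1},b\}\qquad(m<j<n).
$$

Multiplying these inequalities, and using event 2 and (14), we get

$$
W^{-3}a\le\rho_{m+1}\le(1+1/W)^NW^2e^{r_d(n-m)/2}\,b .
$$

Taking logarithms proves (6). ∎

## Appendix D: Proof of Theorem 1

In this appendix and the next, take

$$
N=\lceil\Lambda/(\mu\Delta_L)\rceil,\qquad W=100KLN .
$$

Then $W\ge1/\mu$. Since $\ln\Lambda\le\ln L+\Lambda/L$, we have $L\ln W\le C\Xi$. Since $1/r_d\ge1/(\mu\Delta_d)-C$, it follows that for $0\le x\le\Lambda$,

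$$
nr_d\ge x-C\ln W\quad\Longrightarrow\quad n\ge\frac{x}{\mu\Delta_d}-C'\Xi. \tag{15}
$$

We may assume that $\Lambda/\ln W$ exceeds any prescribed constant, since otherwise the asserted lower bounds are negative for large $C$. In particular, all the levels $\tau_k$ chosen below are at most $1$. We may also restrict attention to those $\delta$ with $n_\delta\le N$.

We verify (5) with $\tau_k=W^6\sqrt\varepsilon$.

In case (a), choose $j\ge1$ with $D_j+D_{j+1}\le3\varepsilon$. Apply the argument for (11) to a zero coefficient, whose tap-weight is almost surely non-zero. This gives $y\ne0$ with $|y|<2\sqrt\varepsilon$ and $|g(y)|<3\sqrt\varepsilon$. As $g$ is peaked, $|g|<3\sqrt\varepsilon$ outside $[-2\sqrt\varepsilon,2\sqrt\varepsilon]$. Thus $|B_k|\le4\sqrt\varepsilon$ for every $k$, and (5) follows.

In case (b), every non-zero point of $[-2,2]$ is $2\sqrt\varepsilon$-resolved. Lemma 1 with $R=2KW^4$ and $I=[s_k-r,s_k+r]$ gives (5).

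Now apply (6) to all taps, with $m=0$, $n=n_\delta$, $a=1$ and $b=W^8\sqrt\delta$. The result is $n_\delta r_L\ge\ln(1/\delta)-27\ln W$, and (15) completes the proof. ∎

## Appendix E: Proof of Theorem 2

*Step 1: most coefficient values are resolved.* Choose $n_0$ with $\bar D_n\le2\varepsilon$ for $n\ge n_0$. Define

$$
\phi(t)=\liminf_{n\to\infty}\frac1n\sum_{j=n_0}^{n_0+n-1}\mathbb E[D_j(\mathbf s)\mid s_1=t],\qquad G_\tau=\{\phi<\tau^2\}.
$$

Fatou's lemma over the other coefficients shows that every point of $G_\tau$ is $\tau$-resolved. Fatou's lemma over $s_1$ gives $\int\phi f\le2\varepsilon$. Hence

$$
\mathbb P(s_1\notin G_\tau)\le2\varepsilon/\tau^2. \tag{16}
$$

Put $R=W^{C_1}$, where the constant $C_1\ge8$ is fixed in Step 3.

*Step 2: zero coefficients.* Take $\tau=\sqrt{\delta_*}$, so that the right side of (16) is $2\tau^\gamma$. For $r\le1$, let $F=[-r,r]\setminus G_\tau$. At least half of $F$ lies in $\{|t|\ge|F|/4\}$, and there $f(t)\ge c|F|^\gamma/r$. Therefore $|F|^{1+\gamma}\le Cr\tau^\gamma$.

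For $R^{1+1/\gamma}\tau\le r\le1$, this gives $|F|\le Cr/R$. Lemma 1 then yields

$$
\big|[-r,r]\cap\{|g|>R\tau\}\big|\le(C+2K)r/R\le W^{-4}r .
$$

*Step 3: non-zero coefficients.* Choose $M=C\sqrt{\ln W}$ such that $\mathbb P(|s_1|>M-1)\le1/W$. On $1/R\le|t|\le M$, the density is at least a fixed negative power of $W$. By (16), taking $\tau'=W^C\sqrt\varepsilon$ with $C$ large gives $|[-M,M]\setminus G_{\tau'}|\le3/R$.

By Lemma 1, the set $B=[-M,M]\cap\{|g|>R\tau'\}$ satisfies

$$
|B|\le(3+2KM)/R\le W^3/R .
$$

The Hardy–Littlewood maximal inequality [16] states that, for every $\lambda>0$,

$$
\Big|\Big\{t:\sup_{r>0}r^{-1}|B\cap[t-r,t+r]|>\lambda\Big\}\Big|\le C|B|/\lambda .
$$

For $\lambda=W^{-4}$, this exceptional set has measure at most $CW^7/R$. Under (iii), a set of measure $u\le1$ has probability at most $Cu^{\min\{1,\gamma\}}$. Fix $C_1$ so large that the exceptional set has probability at most $1/W$.

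Also $\mathbb P(|s_1|<W^{-1/\gamma})\le C/W$. A union bound now gives the following, with probability at least $1-(2Q+C)/W\ge0.9$ over the system. We have $\|\mathbf s\|\ge W^{-1/\gamma}$, and for a suitable constant $C_2$, condition (5) holds with

$$
\tau_k=W^{C_2}\sqrt\varepsilon\quad(k\in S),\qquad
\tau_k=W^{C_2}\sqrt{\delta_*}\quad(k\notin S).
$$

*Step 4: the two stages of convergence.* With probability at least $0.81$, the system is as in Step 3 and the conclusions of Lemma 2 hold. Put

$$
b=W^{C_2+2}\sqrt{\max\{\delta,\delta_*\}},
$$

and let $n'\le n_\delta$ be the first time at which $\|\mathbf h_n\|\le b$. Apply (6) to all taps, with $m=0$ and $a=W^{-1/\gamma}$. This gives

$$
n'r_L\ge\ln\big(1/\max\{\delta,\delta_*\}\big)-C\ln W. \tag{17}
$$

For $\delta\ge\delta_*$, the theorem follows from (15).

For $\delta<\delta_*$, we have $b<W^{-1/\gamma}$ because $\Lambda/\ln W$ is large. Thus $n'\ge1$, and Lemma 2(a) gives $\|\mathbf h_{S,n'}\|\ge W^{-3}b$. Apply (6) to the block $S$ between the times $n'$ and $n_\delta$, with upper level $W^{-3}b$ and lower level $W^{C_2+2}\sqrt\delta$. This gives

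$$
(n_\delta-n')\,r_Q\ge\ln(\delta_*/\delta)-C\ln W. \tag{18}
$$

Applying (15) to (17) and (18) and adding proves the first assertion.

If $g$ is peaked, the argument for case (a) in Appendix D applies with $\bar D_j$ in place of $D_j$. It gives (5) with $\tau_k=W^6\sqrt\varepsilon$ for every system. One application of (6), with $a=W^{-1/\gamma}$, proves the second assertion. ∎

## Appendix F: Proof of Theorem 3

For a large enough constant in the hypothesis, we have $P_v\le\mu^2\ell^2$ and $2\ell/\mu^2\le1$. Note also that

$$
L^4\ell^2=\delta_*L^{-4/(2+\gamma)}. \tag{19}
$$

Put $\lambda_d=1-\mu\Delta_d+C_3\mu^2$ with $C_3$ a large constant, and let

$$
n'=\big\lceil\ln(L/\ell^2)/(1-\lambda_L)\big\rceil .
$$

Then $\lambda_L^{n'}\le\ell^2/L$ and $1/(1-\lambda_d)\le1/(\mu\Delta_d)+C$.

*Step 1: all systems.* Since $|g_\ell|\le\ell$,

$$
m_{k,n}^2\le(1+\mu^2)(1-\mu)^2h_{k,n}^2+2\ell^2/\mu^2 .
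$$

Summing (10) over $k$ and iterating gives

$$
D_n(\mathbf s)\le\lambda_L^n\|\mathbf s\|^2+CL^4\ell^2. \tag{20}
$$

Together with (19) and $\mathbb E\|\mathbf s\|^2\le CL$, this proves the theorem for $\delta\ge\delta_*$.

Call a system *separated* if $|s_k|\ge2\ell/\mu^2$ for all $k\in S$. The other systems have probability at most $CL(L^2\ell)^\gamma$. By independence of the coefficients, they contribute at most $CL^2(L^2\ell)^\gamma$ to $\mathbb E\|\mathbf s\|^2$. By (20), their contribution to $\bar D_n$ for $n\ge n'$ is at most

$$
CL^{5+2\gamma}\ell^{2+\gamma}=C\varepsilon/L\le\varepsilon/4. \tag{21}
$$

Below, $\mathbb E'$ denotes expectation with the indicator of separated systems inserted.

*Step 2: a higher moment.* Consider a tap of a separated system with $|w_{k,n}|\le\ell$. If $k\notin S$, then $m_{k,n}=-\mu h_{k,n}$. If $k\in S$, then $|h_{k,n}|\ge\ell/\mu^2$, so $|g_\ell(w_{k,n})|\le\mu^2|h_{k,n}|$. Thus every tap satisfies

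$$
|m_{k,n}|\le(1-\mu+\mu^2)|h_{k,n}|. \tag{22}
$$

Fix the integer $p=\lceil10/(2-\eta)\rceil$, so that $p\Delta_L\ge5$. Write $\|\mathbf h_{n+1}\|^2=Y+Z$, where $Y$ is the conditional mean given $\mathcal F_n$. By (10) and (22),

$$
Y\le(1-\mu\Delta_L+C\mu^2)\|\mathbf h_n\|^2+2\mu P_v .
$$

With $\boldsymbol\xi=\mu(e_n\mathbf x_n+\mathbf h_n)$,

$$
Z=2\mathbf m_n^{\rm T}\boldsymbol\xi+\|\boldsymbol\xi\|^2-\mathbb E[\|\boldsymbol\xi\|^2\mid\mathcal F_n].
$$

Gaussian moment bounds and $\mu L\le2$ show that the conditional $p$-norm of $Z$ is at most $C\mu\sigma_n^2$. As $Z$ is centered, the binomial formula gives

$$
\mathbb E[(Y+Z)^p\mid\mathcal F_n]\le Y^p+C\mu^2\sigma_n^{2p}.
$$

Expand $Y^p$ and use $\mu P_v\sigma_n^{2p-2}\le\mu^2\big(\sigma_n^{2p}+(P_v/\mu)^p\big)$. For $C_3$ large, this yields

$$
\mathbb E'\|\mathbf h_{n+1}\|^{2p}\le\lambda_L^p\,\mathbb E'\|\mathbf h_n\|^{2p}+C\mu^2(P_v/\mu)^p .
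$$

Now $\mathbb E\|\mathbf s\|^{2p}\le CL^p$ and $\lambda_L^p\le1-4\mu$. For $i\ge0$ it follows that

$$
\mathbb E'\|\mathbf h_{n'+i}\|^{2p}\le C\ell^{2p}(1-4\mu)^i+C\mu(P_v/\mu)^p .
$$

Put $\Theta_n=\mathbb E'[\|\mathbf h_n\|^2\mathbf 1\{\|\mathbf h_n\|>\ell\}]$, which is at most $\ell^{2-2p}\mathbb E'\|\mathbf h_n\|^{2p}$. Since $P_v\le\mu^2\ell^2$, we obtain

$$
\mathbb E'\|\mathbf h_{n'}\|^2\le C\ell^2,\qquad
\Theta_{n'+i}\le C\ell^2(1-4\mu)^i+C\mu P_v. \tag{23}
$$

*Step 3: convergence below the knee.* As in [1], we track the zero coefficients separately. Put $\Psi_n=\mathbb E'\|\mathbf h_{S,n}\|^2$ and $\Omega_n=\mathbb E'\|\mathbf h_{S^c,n}\|^2$. If $\|\mathbf h_n\|\le\ell$, every tap outside $S$ is in the dead zone. Hence (10), (22) and $\mu(L+2)\le2$ give

$$
\begin{aligned}
\Psi_{n+1}&\le(1-\mu\Delta_Q+C\mu^2)\Psi_n+2\mu\Omega_n+\mu^2QP_v,\\
\Omega_{n+1}&\le2\mu(\Psi_n+\Omega_n+P_v)+\Theta_n .
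\end{aligned} \tag{24}
$$

Thus $V_n=\Psi_n+4\mu\Omega_n$ satisfies

$$
V_{n+1}\le\lambda_QV_n+C\mu^2QP_v+4\mu\Theta_n .
$$

Since $1-2\mu\le\lambda_Q\le1-c\mu$, iteration with (23) gives $V_{n'+i}\le C\ell^2\lambda_Q^i+C\mu QP_v$. Substituting this into (24), we get

$$
\mathbb E'\|\mathbf h_{n'+i+1}\|^2\le C\ell^2\lambda_Q^i+C\mu QP_v .
$$

Let $\varepsilon\le\delta<\delta_*$. By (19), the first term is at most $\delta/4$ once $i\ge\ln(\delta_*/\delta)/(1-\lambda_Q)$. The second term is at most $\varepsilon/4$ by hypothesis. Adding (21) gives $\bar D_{n'+i+1}\le\delta$. The first such time is at most $T(\delta)+C(L\ln L+\Lambda)$. ∎

## Appendix G: Proofs of the corollaries and Remark 5

*Corollary 1.* A finite settling time implies $\bar D_\infty\le\varepsilon$. The hard threshold is 2-regular, and the hypotheses of Theorem 3 eventually hold. Theorems 2 and 3 therefore give $|N^*-T(\varepsilon)|\le C\Xi=o(L\Lambda)$. This proves the first limit in (8). The second follows from (4). ∎

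*Corollary 2.* The LMS limit has minimum $1$, attained at $\eta=1$. The other limit increases with $q$. At $q=0$ it equals

$$
\frac1{2\eta}+\frac{\theta}{2(2-\eta)}\ge\frac{(1+\sqrt\theta)^2}4 .
$$

The inequality is Cauchy–Schwarz, with equality at $\eta=2/(1+\sqrt\theta)$. For $\gamma=1$, (9) equals $12(5-2\sqrt6)$. ∎

*Remark 5.* Lemmas 1–4 and the derivation of (17) hold for every fixed $\eta>0$. Let $\eta\ge2$, so that $r_L\le C/L^2$. Take $N=\lceil C_4L\Lambda\rceil$ for an arbitrary constant $C_4$, and $W=100KLN$. Then $\ln W=o(\Lambda)$.

If some attractor had settling time at most $N$, then $n_\varepsilon\le N$ would hold with probability at least $1/2$. This event would meet the event of Step 4 in Appendix E. Inequality (17) would then give $CC_4\Lambda/L\ge\theta\Lambda-o(\Lambda)$, which fails in the limit. ∎
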